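\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\sz}{size}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Uniformly accurate models for stochastic non-smooth functions: All reduction estimates at almost the sample cost of one}
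\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic derivative-free optimization, estimating the reduction $f(x)-f(y)$ to accuracy $\eta$ at one pair of points takes about $\eta^{-2}$ samples. We prove that $O(\eta^{-2-\varepsilon})$ adaptively placed samples suffice to estimate it at all pairs simultaneously, for any $\varepsilon>0$ and in any dimension. This holds for every Lipschitz function on a cube that is definable in an o-minimal structure, however non-smooth or non-convex. The scheme is told nothing about the function, its kinks, or the structure.

If the noise in a reduction is of order $\n{x-y}^H$, as happens with common random numbers, the error of the model is $\eta\n{x-y}^H$, down to distances equal to any prescribed power of $\eta$. If only a moment of order $r\le2$ is finite, the exponent $2$ becomes $r/(r-1)$. These exponents are optimal. In particular, the sample sizes $O(\Delta^{-2-\varepsilon})$ and $O(\Delta^{-\varepsilon})$ obtained by Rinaldi, Vicente, and Zeffiro for one direct-search iteration with stepsize $\Delta$ suffice for the entire run down to that stepsize. The guarantee is asymptotic for each fixed function, and it counts samples, not arithmetic operations.
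\end{abstract}

\section{Introduction}

The problem behind this paper is
\begin{equation*}
\min_{x\in Q_n} f(x),\qquad Q_n=[0,1]^n,
\end{equation*}
where $f$ is Lipschitz continuous, need not be smooth or convex, and is observed only through noisy evaluations $F(x,\xi)$. A direct-search or trust-region method uses these evaluations to estimate the reduction $f(x)-f(y)$ between its iterate and a trial point, and it normally pays for a new batch of samples at every iteration. We ask how many samples it takes to estimate all reductions at once, that is, to build a uniformly accurate model of a non-smooth black box.

\subsection{A short review of sample sizing for non-smooth black boxes}

Rinaldi, Vicente, and Zeffiro \cite{RVZ} showed that a tail bound on the reduction estimate is enough to analyze methods that require a decrease $\theta\Delta^q$ at stepsize $\Delta$. For $q\in(1,2]$, and under a moment assumption, their condition costs $O(\Delta^{-2q})$ samples per iteration, or $O(\Delta^{2-2q})$ when the errors at nearby points are correlated. They observed that the saving obtained for $q$ near $1$ may be lost in a larger number of iterations, and they left the non-smooth case of this trade-off unresolved \cite[Remark~5.1]{RVZ}. They also proposed the study of non-smooth random models \cite[Section~6]{RVZ}.

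For smooth objectives, sample sizes have since been reduced by sequential tests \cite{DRV}, and total sample bounds with common random numbers are given in \cite{HSP}. For Lipschitz objectives, the direct search in \cite{PRS} reaches a $(\delta,\zeta)$-Goldstein stationary point after testing $O(\zeta^{1-n}\max\{\delta^{-q},\zeta^{-q/(q-1)}\})$ points, each with its own batch. When the sample functions are Lipschitz, randomized smoothing needs $O(n\delta^{-1}\zeta^{-3})$ samples \cite{KS}, which is optimal in the worst case \cite{XY}.

Global information is more expensive. Recovering a Lipschitz function uniformly to accuracy $\eta$ takes $\eta^{-(n+2)}$ samples up to logarithms \cite{Stone}. In the worst case adaptivity does not help, even if only a minimizer is wanted \cite{WBS}. For minimization, the exponent improves to $2$ plus a near-optimality dimension \cite{BMSS,GVM}, and to $2$ for certain shapes of minima \cite{Bull}. These methods save samples by discarding most of the domain.

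Adaptive sampling is known to help recovery when the singularities have a prescribed form. The closest results we know concern univariate functions with finitely many singular points \cite{PWZ}, sets bounded by a smooth graph \cite{Kor}, and piecewise constant functions \cite{CWN}. The benefit of letting constants depend on the target is studied in \cite{BHV}.

\subsection{The contributions of this paper}

Our main result, Theorem~\ref{t:main}, says that for definable functions a uniformly accurate model has the same sample exponent as a single reduction estimate. The class contains all semialgebraic functions, and more generally all functions obtained from polynomials, $\exp$, $\log$, and analytic functions on compact cubes by composition, maxima, minima, and partial minimization. No convexity, growth, or nondegeneracy condition is imposed, and the kinks may be curved, tangent to each other, or arbitrarily close. We are not aware of an earlier uniform recovery bound for this class whose exponent is independent of the dimension.

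One model serves every iteration with stepsize at least $\Delta$. The number of iterations therefore drops out of the sample count, and the trade-off described in \cite{RVZ} disappears for definable objectives (Corollary~\ref{c:ds}). The same model yields approximate global minimizers under any constraints chosen afterwards, and approximate Goldstein subgradients throughout the cube (Corollary~\ref{c:opt}). Proposition~\ref{p:lower} shows that the exponent is optimal.

The difficulty is that $f$ may have valleys too thin to be hit by any affordable random sample. We show that the region where a model is still wrong can be followed from coarse to fine accuracy, because o-minimality forces it to move slowly. A fixed number of rounds of correction then makes its volume smaller than any prescribed power of the accuracy. This gives a result of independent interest (Theorem~\ref{t:sets}): for every $s$, any definable subset of a cube can be learned from $N$ membership queries up to a set of volume $O(N^{-s})$.

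Two ingredients are adapted from tame geometry. Taylor approximation on definable pieces goes back to Yomdin and Gromov; see \cite{YC,PW}. The idea of selecting thin tubes definably and bounding their multiplicity appears in the work of Katz and Rogers \cite{KR}.

Our result has two limitations. It applies below an accuracy threshold that depends on $f$, which is unavoidable (Remark~\ref{r:needle}), so it does not improve the worst-case bounds quoted above. Also, operations on explicitly known semialgebraic sets, such as computing volumes and drawing uniform points, are treated as free. The scheme is not proposed as a practical solver.

\subsection{Outline of the paper}

Section~\ref{s:cond} states the accuracy condition, the main theorem, and its consequences. Section~\ref{s:boxes} introduces the curved boxes on which the method is based. Section~\ref{s:sets} presents and analyzes a scheme for learning definable sets, and Section~\ref{s:model} turns it into a model-building method. Section~\ref{s:conc} lists open questions. Two proofs are given in the appendix.

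\section{A uniform accuracy condition for reduction estimates}\label{s:cond}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^d$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose members in $\R$ are finite unions of points and intervals. Its members are called \emph{definable}, and a function is definable if its graph is. See \cite{vdD,vdDM} for the theory and for the examples mentioned above. We write $|A|$ for Lebesgue measure and $\n{\cdot}$ for the Euclidean norm.

\subsection{The uniform condition and its sample cost}

\begin{assumption}\label{a:f}
The function $f:Q_n\to\R$ is $L$-Lipschitz for some $L$, and it is definable in some o-minimal structure.
\end{assumption}

\begin{assumption}\label{a:noise}
There are $r\in(1,2]$, $H\in[0,1]$, and $C_r>0$ with the following property. For any $x\ne y$ in $Q_n$ one can draw, with fresh randomness, a sample $Y(x,y)$ such that
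\begin{equation*}
\me[Y(x,y)]=f(x)-f(y),\qquad \me\big[|Y(x,y)-(f(x)-f(y))|^r\big]\le C_r\n{x-y}^{Hr}.
\end{equation*}
\end{assumption}

A sample is typically the difference of two evaluations of $F$. The finite moment setting of \cite[Section~2.2]{RVZ} gives $H=0$, and the correlated error setting there gives $H=1$. Intermediate values arise from discontinuous sample functions. For instance, the indicator of $\{\xi\le x_1\}$, with a common uniform $\xi$, gives $r=2$ and $H=1/2$. If a higher moment is finite, one takes $r=2$. Throughout, $r'=r/(r-1)$.

We say that a model $m:Q_n\to\R$ is \emph{$(\eta,s)$-accurate} if
\begin{equation}\label{e:acc}
|m(x)-m(y)-(f(x)-f(y))|\le\eta\,\n{x-y}^H\quad\text{for all $x,y\in Q_n$ with $\n{x-y}\ge\eta^s$.}
\end{equation}
When $\eta^s\le1/4$, comparison with a third point shows that the oscillation of $m-f$ on $Q_n$ is then at most $2\sqrt n\,\eta$. Thus $m$ recovers $f$ uniformly, up to an additive constant.

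\begin{theorem}\label{t:main}
Fix $n$, $r$, $H$, and any $s,\varepsilon>0$. There is a randomized scheme, depending only on these five numbers, which for each $\eta\in(0,1)$ draws
\begin{equation*}
O(\eta^{-r'-\varepsilon})\ \text{ samples at }\ O(\eta^{-\varepsilon})\ \text{ pairs of points}
\end{equation*}
and returns a continuous piecewise linear model $m$, with the following guarantee. Under Assumptions~\ref{a:f} and~\ref{a:noise} there is $\eta_0>0$ such that, for every $\eta\le\eta_0$, the model is $(\eta,s)$-accurate with probability at least $1-\eta^s$.
\end{theorem}

The constants in the $O(\cdot)$ terms depend only on the five parameters, while $\eta_0$ depends also on $f$ and $C_r$. The proof occupies Sections~\ref{s:boxes}--\ref{s:model}.

\subsection{Sampling improvement under the uniform condition}

Consider the direct search of \cite[Algorithm~1]{RVZ}, with $q>1$, $\theta>0$, and $\delta_0\le1$. At iteration $k$ it picks a unit vector $g_k$, and it moves from $x_k$ to $x_k+\delta_kg_k$ if the estimated reduction is at least $\theta\delta_k^q$. The stepsize is multiplied by $\bar\tau\ge1$ after a success and by $1-\tau\in(0,1)$ after a failure.

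We supply the estimates as follows. For $i\ge1$, let $m_i$ be the model of Theorem~\ref{t:main} with $\eta_i=2^{-i(q-H)}/i$ and $s=1/(q-H)$. Let $\underline\delta_k=\min_{l\le k}\delta_l$, and let $i(k)$ be the least $i\ge1$ with $2^{-i}\le\underline\delta_k$. Iteration $k$ reads its reduction estimate from $m_{i(k)}$, which is built when first needed.

\begin{corollary}\label{c:ds}
Let Assumptions~\ref{a:f} and~\ref{a:noise} hold, suppose that $x_0$ and the trial points lie in $Q_n$, and let $\varepsilon>0$. The models can be built so that iterations $0,\dots,k$ use
\begin{equation*}
O\big(\underline\delta_k^{\,-(q-H)r'-\varepsilon}\big)
\end{equation*}
samples in total. Almost surely, $\sum_k\delta_k^q<\infty$, and $f(x_k+\delta_kg_k)-f(x_k)\ge-2\theta\delta_k^q$ at all but finitely many unsuccessful iterations.
\end{corollary}

\begin{proof}
We have $2^{-i(k)}\ge\underline\delta_k/2$. The count follows by summing the costs of $m_1,\dots,m_{i(k)}$, with a smaller $\varepsilon$ in Theorem~\ref{t:main}. Since $\eta_i^s\le2^{-i}$, the Borel--Cantelli lemma shows that almost surely $m_i$ is $(\eta_i,s)$-accurate for all large $i$.

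Suppose that $i(k)$ were bounded. Then $\delta_k$ would be bounded away from zero, and eventually each success would lower the same bounded model by a fixed amount. There would be finitely many successes, forcing $\delta_k\to0$. Hence $i(k)\to\infty$.

By \eqref{e:acc}, the error of the reduction estimate is eventually at most $\eta_{i(k)}\delta_k^H\le\delta_k^q/i(k)\le\theta\delta_k^q/2$. This gives the claim on unsuccessful iterations. It also shows that late successes lower $f$ by at least $\theta\delta_k^q/2$, so $\delta_k^q$ is summable over the successes. Between successes the stepsizes decay geometrically, so the whole series converges.
\end{proof}

These two conclusions are all that the proof of the Clarke stationarity result \cite[Theorem~3.3]{RVZ} requires of the estimates. For $r=2$ and $q$ near $1$, the total count is $O(\underline\delta_k^{\,-2-\varepsilon})$ when $H=0$ and $O(\underline\delta_k^{\,-\varepsilon})$ when $H=1$. These are the costs of a single iteration in \cite{RVZ}.

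The model can also be used directly. Below, $f_\delta(x)$ and $m_\delta(x)$ denote averages over the ball of radius $\delta$ centered at $x$. The vector $\nabla f_\delta(x)$ belongs to the Goldstein $\delta$-subdifferential of $f$ at $x$ \cite[Theorem~3.1]{LZJ}.

\begin{corollary}\label{c:opt}
Let $m$ be continuous and $(\eta,s)$-accurate.
\begin{enumerate}[(i)]
\item For every nonempty closed $X\subset Q_n$, every minimizer $\hat x$ of $m$ on $X$ satisfies $f(\hat x)-\min_Xf\le\max\{\sqrt n\,\eta,L\eta^s\}$.
\item If also $f-\min_Xf\ge\mu\dist(\cdot,\arg\min_Xf)^\kappa$ on $X$, with $\mu>0$ and $\kappa>H$, then
\begin{equation*}
f(\hat x)-\min_Xf\le\max\{\mu^{-H/(\kappa-H)}\eta^{\kappa/(\kappa-H)},\,L\eta^s\}.
\end{equation*}
For $s\ge\kappa/(\kappa-H)$, a gap $\zeta$ therefore costs $O(\zeta^{-(1-H/\kappa)r'-\varepsilon})$ samples.
\item If $\delta\ge\eta^s$ and the ball of radius $\delta$ at $x$ lies in the interior of $Q_n$, then $\n{\nabla m_\delta(x)-\nabla f_\delta(x)}\le n\eta\delta^{H-1}$.
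\end{enumerate}
\end{corollary}

\begin{proof}
Let $e$ be the distance from $\hat x$ to $\arg\min_Xf$. If $e<\eta^s$, the gap is at most $L\eta^s$. Otherwise \eqref{e:acc} bounds it by $\eta e^H$. This gives (i). In case (ii) it gives $\mu e^\kappa\le\eta e^H$, and the bound follows. For (iii), apply \eqref{e:acc} to the identity $\nabla f_\delta(x)=\frac n\delta\me[(f(x+\delta u)-f(x))u]$, where $u$ is uniform on the unit sphere, and to the same identity for $m$.
\end{proof}

\subsection{Comparison with lower bounds}

Because $\eta_0$ depends on $f$, a minimax bound would not show that our exponent is optimal. The next result applies to fixed functions. It is proved in the appendix.

\begin{proposition}\label{p:lower}
Let $\lambda\in(0,1]$, and let the functions $f_a$, $a\in[0,1)$, satisfy
\begin{equation}\label{e:fam}
|(f_a-f_{a'})(x)-(f_a-f_{a'})(y)|\le C|a-a'|^\lambda\n{x-y}^H.
\end{equation}
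Each $f_a$ can be given an oracle satisfying Assumption~\ref{a:noise} so that the following holds. For every $\varepsilon>0$, every sequence of adaptive estimators $\hat a_N$ using $N$ samples, and almost every $a$,
\begin{equation*}
\Pb\big(|\hat a_N-a|\le N^{-1/(\lambda r')-\varepsilon}\big)\to0\qquad\text{as $N\to\infty$ along powers of $2$.}
\end{equation*}
\end{proposition}

The choice $f_a(x)=ax_1$, with $\lambda=1$, shows that the exponent $r'$ in Theorem~\ref{t:main} cannot be lowered, even for one reduction of a linear function.

Next let $f_a(x)=|x_1-a|^\kappa$, where $1\le\kappa\le1+H$ and $\kappa>H$. With $u=|x_1-y_1|$ and $v=|a-a'|$, the left side of \eqref{e:fam} is at most $C\min\{uv^{\kappa-1},vu^{\kappa-1}\}\le Cu^Hv^{\kappa-H}$. Thus $\lambda=\kappa-H$, and the exponent in Corollary~\ref{c:opt}(ii) is optimal in this range of $\kappa$.

\begin{remark}\label{r:needle}
The threshold $\eta_0$ must depend on $f$. To distinguish $0$ from $\max\{0,4\sqrt n\,\eta-\n{x-z}\}$ with $z$ unknown, one needs on the order of $\eta^{-n}$ points, even without noise.
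\end{remark}

\section{Polynomial boxes in definable sets}\label{s:boxes}

Fix an o-minimal structure. Adding $\exp$ preserves o-minimality \cite{Spe}, so we assume that real powers are definable. A family $\{A_y\}$, with $y$ in a Euclidean space, is definable if $\{(y,x):x\in A_y\}$ is. Any set described by a first-order formula in definable sets is definable. We use three standard facts \cite{vdD,vdDM}.

\begin{enumerate}[(O1)]
\item The members of a definable family have a uniformly bounded number of connected components. We write $\nu$ for such a bound.
\item For a definable family of nonempty sets $A_y$, there is a definable map $y\mapsto x(y)\in A_y$.
\item The boundary of a definable set has measure zero. For each $k$, a definable function on a cube is $C^k$ in a neighborhood of almost every point.
\end{enumerate}

In this section and the next, $Q=[0,1]^d$ and $I=[-1,1]^d$. A \emph{box of degree $D$} is a set
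\begin{equation*}
B=\{x\in\R^d:\ |x_i-P_i(x_1,\dots,x_{i-1})|\le w_i,\ i=1,\dots,d\},
\end{equation*}
where $w_i>0$ and the $P_i$ are polynomials of degree at most $D$, with $P_1$ constant. We identify a box with its vector of widths and coefficients.

The equations $x_i=P_i(x_1,\dots,x_{i-1})+w_iu_i$ define a polynomial bijection $x=\psi_B(u)$ of $\R^d$ with $\psi_B(I)=B$. It has constant Jacobian and degree at most $D^{d-1}$, and its inverse has degree at most $D$. For $\lambda>0$ we write $\lambda B=\psi_B(\lambda I)$, so that $|\lambda B|=\lambda^d|B|$.

The first result says that a definable set, however thin and curved, contains a box of nearly the same volume on a logarithmic scale. It is essential that the degree does not depend on the family. The proof is in the appendix.

\begin{proposition}\label{p:box}
For every $d$ and $\gamma>0$ there is an integer $D(d,\gamma)$ with the following property. For every definable family $\{A_y\}$ of subsets of $Q$ there is $c>0$ such that each $A_y$ of positive volume contains a box of degree $D(d,\gamma)$ and volume at least $c|A_y|^{1+\gamma}$.
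\end{proposition}

The volume of $A_y$ need not be a definable function of $y$, so we use a substitute. For $A\subset[0,1]$, let $\sz(A)$ be the supremum of the lengths of the intervals in $A$, with $\sz(\emptyset)=0$. For $d>1$, let $A[w]$ be the set of $x'\in[0,1]^{d-1}$ such that the fiber $\{z:(x',z)\in A\}$ contains an interval longer than $w$, and put
\begin{equation*}
\sz(A)=\sup_{w>0}\,w\,\sz(A[w]).
\end{equation*}
This quantity is monotone in $A$, and $y\mapsto\sz(A_y)$ is definable for every definable family.

\begin{lemma}\label{l:size}
Let $\{A_y\}$ be a definable family of subsets of $Q$. Then $\sz(A_y)\le|A_y|$. Moreover, if $0<\alpha'<\alpha$, then for all sufficiently small $t>0$ and all $y$, the bound $\sz(A_y)\le t^\alpha$ implies $|A_y|\le t^{\alpha'}$.
\end{lemma}

\begin{proof}
Induction on $d$ and Fubini's theorem give $|B|\le\sz(A)\le|A|$ for every box $B\subset A$ of any degree. By Proposition~\ref{p:box}, $c|A_y|^{1+\gamma}\le\sz(A_y)$. Choose $\gamma$ with $\alpha/(1+\gamma)>\alpha'$.
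\end{proof}

\begin{lemma}\label{l:close}
For every $d$ and $D$ there is $c_0>0$ such that any two boxes of degree $D$ with $|B\sd B'|\le c_0|B'|$ satisfy $\lambda B'\subset(\lambda+\frac12)B$ for all $\lambda\in(0,2]$.
\end{lemma}

\begin{proof}
The map $T=\psi_B^{-1}\circ\psi_{B'}$ has degree at most $D^d$. Its $i$-th component has the form $a_iu_i+S_i(u_1,\dots,u_{i-1})$ with $a_i>0$. Also, $|T^{-1}(I)\sd I|/|I|=|B\sd B'|/|B'|$. It suffices to show that $\n{T(u)-u}_\infty\le\frac12$ on $2I$ when this ratio is small enough.

Otherwise there are maps $T_j$ of this form that violate the bound and satisfy $|T_j^{-1}(I)\sd I|\le2^{-j}$. By the Borel--Cantelli lemma, almost every $u\in I$ has $T_j(u)\in I$ for all large $j$. Finitely many such points form a unisolvent set for the polynomials of degree at most $D^d$. The coefficients of the $T_j$ are therefore bounded, and a subsequence converges to a map $T$ of the same form with $a_i\ge0$.

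The limit satisfies $T(I)\subset I$, so $a_i+|S_i|\le1$ on $I$. It also satisfies $\prod_ia_i=\lim_j|I|/|T_j^{-1}(I)|=1$. Hence $T$ is the identity, a contradiction.
\end{proof}

\section{An adaptive sampling method for definable sets}\label{s:sets}

In this section we learn the set $\{\varphi\le0\}$ from inexact values of a definable function $\varphi:Q\to\R$, which need not be continuous. We first describe the scheme and then analyze it.

Fix integers $p,K\ge1$, which will govern the accuracy in value and in volume, respectively. Set
\begin{equation*}
b=5d+5,\qquad D=D(d,1/(2K)).
\end{equation*}
From now on all boxes have degree $D$. The effort is controlled by an integer $M\ge3$. The scheme runs through the \emph{stages} $j=j_0,\dots,M^5$, where $j_0=\lceil\log M\rceil$. Stage $j$ works at the scale $t_j=j^{-1/5}$, so the last scale is $1/M$.

\subsection{The tracking and correction schemes}

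A \emph{test} is a rule that takes a stage $j$ and a point $x\in Q$ and answers yes or no. Algorithm~\ref{alg:track} keeps the large boxes on which a test almost always says yes. At the next stage it samples only in the doubles of those boxes. The numbers $0\le\sigma<\sigma'\le1$ set its tolerances.

\begin{algorithm}[H]
\caption{\texttt{Box tracking}}\label{alg:track}
\begin{enumerate}[label=\arabic*,itemsep=1pt,topsep=4pt]
\item \textbf{Input.} An integer $k\ge0$, numbers $\sigma<\sigma'$, and a test. Set $\bar\sigma=(\sigma+\sigma')/2$ and $R_{j_0}=Q$.
\item \textbf{For} $j=j_0,\dots,M^5$ \textbf{do} Steps 3--6.
\item \quad If $R_j\ne\emptyset$, draw $M^{4b+3}$ independent uniform points in $R_j$ and test them.
\item \quad For a box $B\subset R_j$, let $\hat\mu_j(B)$ be $|R_j|$ times the fraction of these points that lie in $B$ and received the answer no.
\item \quad Let $\hat\C_j$ be the set of boxes $B\subset R_j$ with $|B|\ge t_j^{k+2+\sigma}$ and $\hat\mu_j(B)\le t_j^{k+b-\bar\sigma}$.
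\item \quad Output $\hat W_j=\bigcup_{B\in\hat\C_j}\frac12B$, and set $R_{j+1}=Q\cap\bigcup_{B\in\hat\C_j}2B$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:learn} applies the same procedure recursively to the points wrongly left out and to the points wrongly included. Let $G_k$ be the set of multiples of $3^{k-K}$ in $[0,1]$. The input at depth $k$ is a collection of tests $T[\sigma,\sigma']$, one for each pair $\sigma<\sigma'$ in $G_k$. At depth $0$, the test $T[\sigma,\sigma']$ obtains an estimate $\tilde\varphi(x)$ and says yes exactly when
\begin{equation}\label{e:root}
\tilde\varphi(x)\le t_j^{\,p-(\sigma+\sigma')/2}.
\end{equation}

\begin{algorithm}[H]
\caption{\texttt{Recursive correction} $\mathrm{Learn}(k,T)$}\label{alg:learn}
\begin{enumerate}[label=\arabic*,itemsep=1pt,topsep=4pt]
\item \textbf{If} $k=K$, \textbf{return} $\emptyset$.
\item For all $\sigma<\sigma'$ in $G_k$, run Algorithm~\ref{alg:track} with $k,\sigma,\sigma'$, and $T[\sigma,\sigma']$. Call its outputs $\hat W_j[\sigma,\sigma']$.
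\item For all $\sigma<\sigma'$ in $G_{k+1}$, define two tests at $(j,x)$:

$T_+[\sigma,\sigma']$ says yes iff $T[\frac\sigma3,\frac{\sigma'}3]$ says yes and $x\notin\hat W_j[\frac{1-\sigma'}3,\frac{1-\sigma}3]$;

$T_-[\sigma,\sigma']$ says yes iff $T[1-\frac{\sigma'}3,1-\frac\sigma3]$ says no and $x\in\hat W_j[\frac{2+\sigma}3,\frac{2+\sigma'}3]$.
\item Compute $\hat E_+=\mathrm{Learn}(k+1,T_+)$ and $\hat E_-=\mathrm{Learn}(k+1,T_-)$.
\item \textbf{Return} $\hat E=\big(\hat W_{M^5}[\frac13,\frac23]\setminus\hat E_-\big)\cup\hat E_+$.
\end{enumerate}
\end{algorithm}

All the sets produced are semialgebraic. A test at any depth uses exactly one estimate of $\varphi$, because the sets $\hat W_j$ that it consults are already known. Each run of Algorithm~\ref{alg:track} makes at most $M^{4b+8}$ tests, and the number of runs depends only on $K$. Hence $\mathrm{Learn}(0,T)$ uses
\begin{equation}\label{e:count}
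O(M^{20d+28})
\end{equation}
estimates. The exponent does not depend on $p$ or $K$.

\subsection{Analysis of the tracking scheme}

The phrase \emph{for small $t$} will mean for all $t$ below a threshold that depends on the definable families and the numbers $\sigma,\sigma'$ involved, but not on $M$ or on any particular box. Since $t_{j_0}\to0$, every stage has small $t$ once $M$ is large. By Proposition~\ref{p:box} and the choice of $D$, for every definable family $Z_t\subset Q$ and for small $t$,
\begin{equation}\label{e:big}
|Z_t|\ge t^K\quad\Longrightarrow\quad Z_t\text{ contains a box of volume at least }t|Z_t|.
\end{equation}
Indeed, $c|Z_t|^{1/(2K)}\ge ct^{1/2}\ge t$.

A \emph{graded set} $E$ is a collection of sets $E_t^\sigma\subset Q$, with $\sigma\in[0,1]$ and $t\in(0,1)$, that has two properties. For each $\sigma$, the family $t\mapsto E_t^\sigma$ is definable. For each $\sigma<\sigma'$ and for small $t$,
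\begin{equation}\label{e:graded}
E_t^\sigma\subset E_{t'}^{\sigma'}\qquad\text{whenever }t/2\le t'\le2t.
\end{equation}
We say that $E$ has \emph{order $k$} if $|E_t^1|\le t^k$ for small $t$. A test is \emph{$(\sigma,\sigma')$-correct for $E$} if, whenever it is called at $(j,x)$, it says yes for $x\in E_{t_j}^\sigma$ and no for $x\notin E_{t_j}^{\sigma'}$. Its other answers are arbitrary.

In this subsection, $E$ is a graded set of integer order $k$, with $0\le k<K$. The outputs of Algorithm~\ref{alg:track} are random and their complexity grows with $M$. We enclose them between fixed definable families, namely
\begin{align*}
\C_t^\sigma&=\big\{\text{boxes }B\subset Q:\ |B|\ge t^{k+2+\sigma},\ \ \sz(B\setminus E_t^\sigma)\le t^{k+b-\sigma}\big\},\\
W_t^\sigma&=\textstyle\bigcup_{B\in\C_t^\sigma}\frac12B.
\end{align*}
For small $t$, a change in an exponent outweighs a factor $2$ in $t$. Thus the families $\C_t^\sigma$ satisfy \eqref{e:graded}, and $W$ is a graded set.

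By Lemma~\ref{l:size}, for small $t$ every $B\in\C_t^1$ satisfies
\begin{equation}\label{e:boxes}
|B\setminus E_t^1|\le t^{k+b-2},\qquad t^{k+3}\le|B|\le2t^k.
\end{equation}
Consequently, for small $t$ and all $B,B'\in\C_t^1$,
\begin{equation}\label{e:near}
|(B\sd B')\cap E_t^1|\le t^{k+4}\quad\Longrightarrow\quad\lambda B'\subset(\lambda+\tfrac12)B\ \text{ for all }\lambda\in(0,2].
\end{equation}
Indeed, the premise and \eqref{e:boxes} give $|B\sd B'|\le3t^{k+4}\le3t|B'|$, so Lemma~\ref{l:close} applies.

The next lemma shows that $W$ approximates $E$ with an error of order $k+1$, and that doubling the boxes does not create too much volume.

\begin{lemma}\label{l:approx}
Let $V_t=Q\cap\bigcup_{B\in\C_t^1}2B$. For small $t$,
\begin{equation*}
|E_t^0\setminus W_t^0|\le t^{k+1},\qquad|W_t^1\setminus E_t^1|\le t^{k+1},\qquad|V_t|\le t^{k-b}.
\end{equation*}
\end{lemma}

\begin{proof}
If the first bound fails, \eqref{e:big} gives a box $B\subset E_t^0\setminus W_t^0$ with $|B|\ge t^{k+2}$. Then $B\in\C_t^0$, so $\frac12B\subset W_t^0$, a contradiction.

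For the other two bounds we prove a claim. Let $\lambda\in\{\frac12,2\}$, and let $Z_t\subset Q\cap\bigcup_{B\in\C_t^1}\lambda B$ be a definable family. We claim that for small $t$, if $|Z_t|\ge t^K$, then some $B\in\C_t^1$ satisfies
\begin{equation}\label{e:popular}
|Z_t\cap(\lambda+\tfrac12)B|\ge t^{b-3}|Z_t|.
\end{equation}

By (O2), choose definably for each $t$ and $x\in Z_t$ a box $B(t,x)\in\C_t^1$ with $x\in\lambda B(t,x)$. By \eqref{e:big}, take a box $B^*\subset Z_t$ with $|B^*|\ge t|Z_t|$. For $u\in I$, put $B_u=B(t,\psi_{B^*}(u))$.

The sets $U_x=\{u\in I:x\in B_u\}$ form a definable family with parameters $(t,B^*,x)$. By (O1), each $U_x$ meets every line parallel to an axis in at most $\nu$ intervals. Let $z\in t^5I$. Shifting one coordinate at a time, we see that the set of $u\in\frac12I$ for which exactly one of $u$ and $u+z$ lies in $U_x$ has measure at most $Ct^5$, where $C$ depends only on $d$ and $\nu$. Integration over $x\in E_t^1$ gives
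\begin{equation*}
\int_{\frac12I}|(B_u\sd B_{u+z})\cap E_t^1|\,du\le Ct^{k+5}.
\end{equation*}
Average over $z\in t^5I$, and fix a point $u\in\frac12I$ at which the averaged integrand is at most $Ct^{k+5}$. By Markov's inequality, for small $t$ at least half of the points $z\in t^5I$ satisfy $|(B_u\sd B_{u+z})\cap E_t^1|\le t^{k+4}$. For each of them, \eqref{e:near} yields
\begin{equation*}
\psi_{B^*}(u+z)\in\lambda B_{u+z}\subset(\lambda+\tfrac12)B_u.
\end{equation*}
These image points fill a subset of $Z_t$ of volume at least $\frac12t^{5d}|B^*|\ge t^{5d+2}|Z_t|$. Since $5d+2=b-3$, this proves \eqref{e:popular}.

Both remaining bounds are trivial for sets of volume less than $t^K$. For $Z_t=W_t^1\setminus E_t^1$ and $\lambda=\frac12$, \eqref{e:popular} and \eqref{e:boxes} give $t^{b-3}|Z_t|\le|B\setminus E_t^1|\le t^{k+b-2}$. For $Z_t=V_t$ and $\lambda=2$, they give $t^{b-3}|V_t|\le2(5/2)^dt^k$. The two bounds follow.
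\end{proof}

We now show that, at small scales, no new box appears away from the previous ones. This is why thin features are never lost.

\begin{lemma}\label{l:slow}
Let $\sigma<1$. For all large $j$, every box in $\C_{t_{j+1}}^\sigma$ is contained in $2B$ for some $B\in\C_{t_j}^\sigma$.
\end{lemma}

\begin{proof}
Let $j$ be a real variable, with $t_j=j^{-1/5}$. The set of $j$ for which the statement fails is definable, so if it is unbounded it contains a half-line. In that case, use (O2) to choose an offending box for every large $j$. This gives a definable curve $j\mapsto B_j\in\C_{t_j}^\sigma$ such that $B_{j+1}\not\subset2B_j$ for all large $j$.

Let $J$ be a large integer and $t=t_J$. By \eqref{e:graded}, the boxes $B_J,\dots,B_{2J}$ all belong to $\C_t^1$. By \eqref{e:near} with $\lambda=1$,
\begin{equation*}
\sum_{j=J}^{2J-1}|(B_j\sd B_{j+1})\cap E_t^1|>Jt^{k+4}=t^{k-1}.
\end{equation*}
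On the other hand, by (O1) each set $\{j:x\in B_j\}$ has at most $\nu$ components. Each $x$ therefore lies in at most $2\nu$ of the sets $B_j\sd B_{j+1}$, and the sum is at most $2\nu|E_t^1|\le2\nu t^k$. This is a contradiction for large $J$.
\end{proof}

Call a run of Algorithm~\ref{alg:track} \emph{regular} if the following holds at every stage with $R_j\ne\emptyset$. For every set $S$ of the form $B\setminus E_{t_j}^\sigma$ or $B\setminus E_{t_j}^{\sigma'}$, with $B$ a box, the fraction of the drawn points lying in $S$ is within $M^{-2b-1}$ of $|S\cap R_j|/|R_j|$.

We use the Vapnik--Chervonenkis inequality \cite[Chapters~12--13]{DGL}. For a class of sets of VC dimension $v$ and $N$ independent points, the probability that some empirical frequency deviates from its mean by more than $\alpha$ is at most $8(N+1)^ve^{-N\alpha^2/32}$. A box is an intersection of $2d$ half-spaces in the space of monomials, so the boxes have finite VC dimension. Removing a fixed set from every box does not increase it. Conditioning on the past at each stage, we obtain
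\begin{equation}\label{e:vc}
\Pb(\text{the run is not regular})\le M^Ce^{-M/32},
\end{equation}
where $C$ depends only on $d$ and $D$. This holds whatever answers the test gives.

\begin{proposition}\label{p:track}
Fix $\sigma<\sigma'$ and let $M$ be large. In a regular run of Algorithm~\ref{alg:track} whose test is $(\sigma,\sigma')$-correct for $E$, we have $W_{t_j}^\sigma\subset\hat W_j\subset W_{t_j}^{\sigma'}$ at every stage.
\end{proposition}

\begin{proof}
We prove by induction that
\begin{equation}\label{e:inv}
R_j\text{ contains every box of }\C_{t_j}^\sigma,\qquad M^{-2b-1}|R_j|\le t_j^{k+b}.
\end{equation}
This holds at $j_0$ for large $M$, since $R_{j_0}=Q$ and $t_{j_0}$ decays only as a power of $\log M$.

Assume \eqref{e:inv} at stage $j$ and write $t=t_j$. Regularity and correctness give, for every box $B\subset R_j$,
\begin{equation*}
|B\setminus E_t^{\sigma'}|-t^{k+b}\le\hat\mu_j(B)\le|B\setminus E_t^\sigma|+t^{k+b}.
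\end{equation*}
If $B\in\C_t^\sigma$, then $B\subset R_j$. Since $\bar\sigma>\sigma\ge0$, Lemma~\ref{l:size} shows that both terms on the right are at most $\frac12t^{k+b-\bar\sigma}$. Hence $B\in\hat\C_j$. Conversely, if $B\in\hat\C_j$, then $|B\setminus E_t^{\sigma'}|\le2t^{k+b-\bar\sigma}\le t^{k+b-\sigma'}$, so $B\in\C_t^{\sigma'}$. Thus
\begin{equation*}
\C_t^\sigma\subset\hat\C_j\subset\C_t^{\sigma'},
\end{equation*}
which gives the conclusion at stage $j$.

The first inclusion and Lemma~\ref{l:slow} show that $R_{j+1}$ contains every box of $\C_{t_{j+1}}^\sigma$. The second shows that $R_{j+1}\subset V_t$. By Lemma~\ref{l:approx}, $|R_{j+1}|\le t_j^{k-b}\le2t_{j+1}^{k-b}$. Since $1/M\le t_{j+1}\le1/2$ for $j<M^5$, we obtain \eqref{e:inv} at stage $j+1$.
\end{proof}

\subsection{Analysis of the correction scheme}

\begin{theorem}\label{t:sets}
Let $\varphi:Q\to\R$ be definable in some o-minimal structure, and let $\hat E=\mathrm{Learn}(0,T)$ with the tests \eqref{e:root}. For all large $M$, the following holds outside an event of probability at most $e^{-M/40}$. If every estimate used satisfies $|\tilde\varphi(x)-\varphi(x)|\le M^{-p}$, then
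\begin{equation}\label{e:sets}
|\{\varphi\le0\}\setminus\hat E|+|\hat E\cap\{\varphi>M^{1-p}\}|\le2^KM^{-K}.
\end{equation}
\end{theorem}

\begin{proof}
We attach a graded set of order $k$ to each call at depth $k$. The first call receives $E_t^\sigma=\{\varphi\le t^{p-\sigma}\}$, which has order $0$. Suppose that a call at depth $k<K$ has received $E$. Apply the construction of the previous subsection to the graded set $\sigma\mapsto E^{(1+\sigma)/3}$, which also has order $k$, and let $W$ be the result. The two subcalls receive
\begin{equation*}
(E_+)_t^\sigma=E_t^{\sigma/3}\setminus W_t^{(1-\sigma)/3},\qquad(E_-)_t^\sigma=W_t^{(2+\sigma)/3}\setminus E_t^{1-\sigma/3}.
\end{equation*}
Both are graded, because the condition on $t$ and $t'$ in \eqref{e:graded} is symmetric. At $\sigma=1$ they equal $E_t^{1/3}\setminus W_t^0$ and $W_t^1\setminus E_t^{2/3}$. By Lemma~\ref{l:approx}, both have order $k+1$.

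Since $W$ is built from the middle third of the grades of $E$, the runs in Step~2 must use the tests for that middle third. We therefore make the indexing in Algorithm~\ref{alg:learn} precise as follows. The formulas in \eqref{e:root} and Step~3 define a test for any pair $\sigma<\sigma'$ in $[0,1]$, provided that the sets $\hat W_j$ they refer to are available. In Step~2, the run with tolerances $\sigma,\sigma'$ calls the test with its grades mapped to the middle third, that is,
\begin{equation}\label{e:middle}
T\big[\tfrac{1+\sigma}3,\tfrac{1+\sigma'}3\big].
\end{equation}
The runs at depth $k$ are made for all pairs of multiples of $9^{k-K}$ in $[0,1]$, and the tests at depth $k<K$ are defined for all pairs of multiples of $9^{k-K}/3$. These grids refine $G_k$. Dividing a test grade at depth $k+1$ by $3$ gives a multiple of $9^{k-K}$, so every set and test referred to is available. The number of runs still depends only on $K$, and \eqref{e:count} is unchanged.

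The graded sets just defined are finitely many, and they depend neither on $M$ nor on the random draws. We may therefore take $M$ so large that Proposition~\ref{p:track} applies to all runs. By \eqref{e:vc}, all runs are regular outside an event of probability at most $e^{-M/40}$. Assume that they are, and that all estimates are accurate.

We show by induction on the depth that each test $T[\sigma,\sigma']$ is $(\sigma,\sigma')$-correct for the graded set of its call. At depth $0$, write $t=t_j$ and note that $M^{-p}\le t^p$. If $\varphi(x)\le t^{p-\sigma}$, then $\tilde\varphi(x)\le2t^{p-\sigma}\le t^{p-\bar\sigma}$, so the answer is yes. If the answer is yes, then $\varphi(x)\le2t^{p-\bar\sigma}\le t^{p-\sigma'}$.

Suppose that the tests of a call are correct for $E$. Then \eqref{e:middle} is $(\sigma,\sigma')$-correct for the graded set from which $W$ was built, and Proposition~\ref{p:track} gives
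\begin{equation}\label{e:sand}
W_{t_j}^\sigma\subset\hat W_j[\sigma,\sigma']\subset W_{t_j}^{\sigma'}.
\end{equation}
We omit the subscript $t_j$. A point of $E_+^\sigma$ lies in $E^{\sigma/3}$ and outside $W^{(1-\sigma)/3}$, so $T_+[\sigma,\sigma']$ says yes. If that test says yes, the point lies in $E^{\sigma'/3}$ and outside $W^{(1-\sigma')/3}$, hence in $E_+^{\sigma'}$. Likewise, a point of $E_-^\sigma$ lies in $W^{(2+\sigma)/3}$ and outside $E^{1-\sigma/3}$, so $T_-[\sigma,\sigma']$ says yes. If that test says yes, the point lies in $W^{(2+\sigma')/3}$ and outside $E^{1-\sigma'/3}$, hence in $E_-^{\sigma'}$. This completes the induction.

Now take $t=1/M$. For a call with graded set $E$ and output $\hat E$, say that $x$ is \emph{misclassified} if $x\in(E^0\setminus\hat E)\cup(\hat E\setminus E^1)$. Suppose that neither subcall misclassifies $x$, and write $\hat W=\hat W_{M^5}[\frac13,\frac23]$.
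\begin{itemize}
\item Let $x\in E^0$. Then $x\notin E_-^1$, so $x\notin\hat E_-$. If $x\in W^{1/3}$, then $x\in\hat W$ by \eqref{e:sand}. Otherwise $x\in E_+^0$, so $x\in\hat E_+$. In both cases $x\in\hat E$.
\item Let $x\notin E^1$. Then $x\notin E_+^1$, so $x\notin\hat E_+$. If $x\in\hat W$, then $x\in W^{2/3}\setminus E^1=E_-^0$, so $x\in\hat E_-$. Hence $x\notin\hat E$.
\end{itemize}
Thus a point misclassified by a call is misclassified by one of its subcalls. Each of the $2^K$ calls at depth $K$ returns $\emptyset$, and so misclassifies a set of volume $|E^0|\le|E^1|\le M^{-K}$. For the first call, $E^0\supset\{\varphi\le0\}$ and $E^1=\{\varphi\le M^{1-p}\}$. This proves \eqref{e:sets}.
\end{proof}

From now on, Algorithm~\ref{alg:learn} is understood with the indexing \eqref{e:middle} and the grids specified after it. To learn a definable set $A$ from membership queries, take $p=2$ and let $\varphi$ be the indicator of $Q\setminus A$. Then $|A\sd\hat E|\le2^KM^{-K}$ with the number of queries in \eqref{e:count}, and $K$ is arbitrary.

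\section{A model-building method for stochastic non-smooth functions}\label{s:model}

We now apply Theorem~\ref{t:sets} to the epigraph of the normalized reduction, viewed as a function of the pair $(x,y)$.

\subsection{The model-building scheme}

Let $g(x,y)=(f(x)-f(y))/\n{x-y}^H$ for $x\ne y$, and $g(x,x)=0$. This function is definable and bounded. Its bound is unknown to the scheme, so we compose it with
\begin{equation*}
\chi(u)=\frac12+\frac u{2(1+|u|)},
\end{equation*}
which is a $\frac12$-Lipschitz bijection from $\R$ to $(0,1)$ with locally Lipschitz inverse. With $d=2n+1$, set
\begin{equation*}
\varphi(x,y,z)=\chi(g(x,y))-z,\qquad(x,y,z)\in[0,1]^d.
\end{equation*}

Choose an integer $p\ge3$ so large that
\begin{equation}\label{e:p}
\frac{3r'+20d+29}{p-2}\le\varepsilon,
\end{equation}
and let
\begin{equation*}
\ell=\lceil(s+1)p\rceil,\qquad K=2n(\ell+p)+p,\qquad M=2+\lceil\eta^{-1/(p-2)}\rceil.
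\end{equation*}
Let $\Gamma$ be the regular grid of mesh $h=M^{-\ell}$ in $Q_n$, and let $\rho=M^{-\ell-p}$.

\begin{algorithm}[H]
\caption{\texttt{Model building}}\label{alg:model}
\begin{enumerate}[label=\arabic*,itemsep=1pt,topsep=4pt]
\item Compute the set $\hat E$ of Theorem~\ref{t:sets} for $\varphi$. To estimate $\varphi(x,y,z)$, form $M$ averages, each of $N_0=\lceil M^{(p+1)r'}\rceil$ new samples of $Y(x,y)/\n{x-y}^H$. Let $\tilde g$ be their median, with $\tilde g=0$ if $x=y$, and use $\chi(\tilde g)-z$.
\item For distinct $x,y\in\Gamma$, pick a cube $U\subset[0,1]^{2n}$ of side $\rho$ containing $(x,y)$, and set
\begin{equation*}
v(x,y)=1-\rho^{-2n}\,|\hat E\cap(U\times[0,1])|.
\end{equation*}
Let $\hat g(x,y)=\chi^{-1}(v(x,y))$, or $0$ if $v(x,y)\in\{0,1\}$.
\item By linear programming, find $m:\Gamma\to\R$ minimizing
\begin{equation*}
\max_{x\ne y}\left|\frac{m(x)-m(y)}{\n{x-y}^H}-\hat g(x,y)\right|.
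\end{equation*}
\item \textbf{Return} the piecewise linear interpolant of $m$ on a triangulation of the grid cells.
\end{enumerate}
\end{algorithm}

Samples are drawn only in Step~1, which uses the median-of-means estimator \cite{NY}.

\subsection{Accuracy analysis under the moment condition}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By \eqref{e:count}, Algorithm~\ref{alg:model} uses $O(M^{20d+28})$ pairs and $O(M^{(p+1)r'+20d+29})$ samples. By \eqref{e:p} and the choice of $M$, these numbers are $O(\eta^{-\varepsilon})$ and $O(\eta^{-r'-\varepsilon})$. In the rest of the proof $\eta$ is small, so $M$ is large, and $C$ denotes constants independent of $M$.

The von Bahr--Esseen inequality \cite{vBE} states that $\me|\sum_iZ_i|^r\le2\sum_i\me|Z_i|^r$ for independent centered variables and $r\in[1,2]$. The error of each average in Step~1 thus has $r$-th moment at most $2C_rN_0^{1-r}\le2C_rM^{-(p+1)r}$. By Markov's inequality, it exceeds $M^{-p}$ with probability at most $2C_rM^{-r}\le1/16$. The error of the median can exceed $M^{-p}$ only if that of at least half of the averages does. This has probability at most $2^M16^{-M/2}=2^{-M}$.

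These bounds hold conditionally on the past. By a union bound and Theorem~\ref{t:sets}, inequality \eqref{e:sets} fails with probability at most $e^{-M/40}+CM^{20d+28}2^{-M}\le\eta^s$. Assume that it holds.

For fixed $(x',y')$, the set $\{z:\varphi\le0\}$ has length $1-\chi(g(x',y'))$, and the set $\{z:\varphi\le M^{1-p}\}$ is longer by at most $M^{1-p}$. By \eqref{e:sets}, the number $v(x,y)$ therefore differs from the average of $\chi\circ g$ over $U$ by at most
\begin{equation*}
M^{1-p}+2^KM^{-K}\rho^{-2n}=M^{1-p}+2^KM^{-p}.
\end{equation*}
On $U$ we have $\n{x'-y'}\ge h/2$, so $g$ is $(C/h)$-Lipschitz there and varies by at most $C\rho/h=CM^{-p}$. Since $g$ is bounded, $\chi^{-1}$ is Lipschitz on a fixed neighborhood of the range of $\chi\circ g$. Hence
\begin{equation*}
|\hat g(x,y)-g(x,y)|\le CM^{1-p}\qquad\text{for all distinct }x,y\in\Gamma.
\end{equation*}

The restriction of $f$ to $\Gamma$ is a candidate in Step~3. The triangle inequality then shows that $e=m-f$ satisfies $|e(x)-e(y)|\le CM^{1-p}\n{x-y}^H$ on $\Gamma$.

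For general $x\in Q_n$, the value $m(x)$ is a convex combination of the values of $m$ at grid points within distance $\sqrt n\,h$ of $x$. Thus $e(x)$ is within $L\sqrt n\,h$ of the same combination of the values of $e$. It follows that, for all $x,y\in Q_n$,
\begin{equation*}
|e(x)-e(y)|\le CM^{1-p}\big(\n{x-y}+2\sqrt n\,h\big)^H+2L\sqrt n\,h.
\end{equation*}
If $\n{x-y}\ge\eta^s$, then $h\le M^{-p}\eta^s\le M^{-p}\n{x-y}$. The right side is then at most $CM^{1-p}\n{x-y}^H$. Finally, $CM^{1-p}\le M^{2-p}\le\eta$ for large $M$, which gives \eqref{e:acc}.
\end{proof}

\section{Concluding remarks and future work}\label{s:conc}

For a definable Lipschitz objective, all reduction estimates can be obtained together with the sample exponent of a single one. This covers independent, heavy-tailed, and correlated noise, and the exponent is optimal in each case. Accurate models of non-smooth black boxes are therefore affordable in terms of samples, and the number of iterations of a method that uses them does not enter its sample count.

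Three questions remain open. The first is whether the arithmetic cost can be made as small as the sample cost, since Algorithm~\ref{alg:track} handles all admissible boxes at once and Algorithm~\ref{alg:model} uses a fine grid. The second is to bound $\eta_0$ in terms of a condition number for structured classes, such as maxima of smooth functions. The third is to determine for which structures the factor $\eta^{-\varepsilon}$ in uniform recovery can be replaced by a power of $\log(1/\eta)$.

\appendix
\section{Appendix}

Here we prove Propositions~\ref{p:box} and~\ref{p:lower}.

\subsection{Large boxes}

We begin with two lemmas of a standard kind; compare \cite{YC}. Cubes are closed and parallel to the axes. The constants $c,C>0$ may depend on the family, but not on its member.

\begin{lemma}\label{l:cube}
Let $\{A_y\}$ be a definable family of subsets of $I=[-1,1]^d$. There is $c>0$ such that every $A_y$ with $|A_y|\ge|I|/2$ contains a cube of side $c$.
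\end{lemma}

\begin{proof}
The boundary $X$ of $A_y$ is null by (O3). We can therefore translate a grid of mesh $h\le1$ so that no vertex lies in $X$. For a grid cube meeting $X$, take a face of least dimension $i\ge1$ that meets $X$. The relative boundary of this face misses $X$. Its relative interior thus contains a whole component of the intersection of $X$ with the $i$-plane spanned by the face.

There are $O(h^{i-d})$ grid planes of dimension $i$ meeting $I$. By (O1), each carries at most $\nu$ components of $X$, and each face belongs to at most $2^d$ cubes. Hence the cubes meeting $X$ have total volume at most $Ch$. For a small fixed $h$, some cube meets $A_y$ but not $X$. That cube lies in $A_y$.
\end{proof}

\begin{lemma}\label{l:taylor}
Let $\{g_y\}$ be a definable family of functions from $I$ to $[0,1]$, and let $k\ge1$. There is $c>0$ such that, for every $y$ and $w\in(0,1]$, the function $g_y$ is within $w$ of a polynomial of degree less than $k$ on some cube of side $cw^{1/k}$ in $I$.
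\end{lemma}

\begin{proof}
We shrink a cube finitely many times, each time by a factor independent of $y$. The current cube is treated as an additional parameter, so that Lemma~\ref{l:cube} applies after rescaling. By (O3) and that lemma, we may start with a cube in a neighborhood of which $g_y$ is $C^k$.

Suppose that a derivative $\phi=\partial^\alpha g_y$ with $|\alpha|<k$ is bounded by $C$ on the current cube. By (O1), on each segment parallel to the $i$-th axis the sets $\{\partial_i\phi>0\}$ and $\{\partial_i\phi<0\}$ have at most $\nu$ components. The variation of $\phi$ on the segment is therefore at most $4\nu C$, and the average of $|\partial_i\phi|$ over the cube is bounded by a constant. By Markov's inequality and Lemma~\ref{l:cube}, $\partial_i\phi$ is bounded by a constant on a subcube of proportional size.

After finitely many steps, all derivatives of order at most $k$ are bounded on a cube of fixed side. Taylor's theorem concludes the proof.
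\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:box}]
Write $A=A_y$ and $v=|A|\in(0,1]$. For $d=1$, (O1) gives an interval of length at least $v/\nu$ in $A$, and we may take $D=1$. Let $d>1$, argue by induction, and put $\beta=\min\{\gamma,1\}/4$.

For $x'\in[0,1]^{d-1}$, let $l(x')$ be the length of a longest component of the fiber of $A$ over $x'$. Let $\mu(x')$ be the midpoint of the lowest such component. Set both to $0$ when the fiber is empty. These functions are definable, and $A[w]=\{l>w\}$. By (O1),
\begin{equation*}
\int_0^1|A[w]|\,dw=\int l(x')\,dx'\ge v/\nu.
\end{equation*}
Since $\int_0^1\beta w^{\beta-1}dw=1$, there is $w\in(0,1)$ with $|A[w]|\ge\beta w^{\beta-1}v/\nu$. As $|A[w]|\le1$, this forces $w\ge cv^2$. Hence
\begin{equation*}
w\,|A[w]|\ge cvw^\beta\ge cv^{1+2\beta}.
\end{equation*}

By induction, applied to the family indexed by $(y,w)$, the set $A[w]$ contains a box $B'$ of degree $D'=D(d-1,\beta)$ with $|B'|\ge c|A[w]|^{1+\beta}$. Let $k=\lceil(d-1)/\beta\rceil$. Apply Lemma~\ref{l:taylor} to the family $\mu\circ\psi_{B'}$, indexed by $(y,B')$. We obtain a cube $J\subset[-1,1]^{d-1}$ with $|J|\ge cw^\beta$, and a polynomial $P$ of degree less than $k$, such that $|\mu\circ\psi_{B'}-P|\le w/4$ on $J$.

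The set $\psi_{B'}(J)$ is a box of degree $D'$, so
\begin{equation*}
B=\big\{(x',x_d):\ x'\in\psi_{B'}(J),\ \ |x_d-P(\psi_{B'}^{-1}(x'))|\le w/4\big\}
\end{equation*}
is a box of degree $kD'$. This degree depends only on $d$ and $\gamma$. On $B$ we have $|x_d-\mu(x')|\le w/2<l(x')/2$, so $B\subset A$. Finally,
\begin{equation*}
|B|\ge c\,(w|A[w]|)^{1+\beta}\ge cv^{(1+2\beta)(1+\beta)}\ge cv^{1+\gamma}.\qedhere
\end{equation*}
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{p:lower}]
The oracle is a randomized telescoping estimator of the type used in \cite{RG}. Let $a_j=2^{-j}\lfloor2^ja\rfloor$ and $\phi_a(x,y)=f_a(x)-f_a(y)$. Let $\xi$ take the value $j\ge1$ with probability $\pi_j$ proportional to $j^{2/(r-1)}2^{-j\lambda r'}$, and put
\begin{equation*}
Y=\phi_0+\frac{\phi_{a_\xi}-\phi_{a_{\xi-1}}}{\pi_\xi}.
\end{equation*}
By \eqref{e:fam} the telescoping series converges absolutely, so $\me[Y]=\phi_a$. Since $r'(r-1)=r$,
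\begin{equation*}
\me|Y-\phi_0|^r\le C\n{x-y}^{Hr}\sum_j2^{-j\lambda r}\pi_j^{1-r}\le C\n{x-y}^{Hr}\sum_jj^{-2}.
\end{equation*}
Centering costs at most a factor $2^r$, so Assumption~\ref{a:noise} holds.

Let $a$ be uniform on $[0,1)$, and let $J$ be the least integer with $2^{-J}\le N^{-1/(\lambda r')-\varepsilon/2}$. The probability that one of $N$ draws of $\xi$ exceeds $J$ is at most $CNJ^{2/(r-1)}2^{-J\lambda r'}$. For large $N$ this is at most $N^{-c}$, with $c>0$.

When no draw exceeds $J$, the estimator returns what it would return if $a$ were replaced by $a_J$. That output is independent of $a-a_J$, which is uniform on $[0,2^{-J})$. Therefore, on average over $a$,
\begin{equation*}
\Pb\big(|\hat a_N-a|\le N^{-1/(\lambda r')-\varepsilon}\big)\le N^{-c}+2^{J+1}N^{-1/(\lambda r')-\varepsilon}\le N^{-c}+4N^{-\varepsilon/2}.
\end{equation*}
The right side is summable over the powers of $2$. By Fubini's theorem, for almost every fixed $a$ the corresponding probabilities are summable, and hence they tend to zero.
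\end{proof}

\end{document}
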